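# The price of avoiding large SVDs in low-rank optimization: tight deterministic query bounds for Bouligand stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of finding an approximate Bouligand stationary point of a function with $L$-Lipschitz gradient on the real $m$-by-$n$ matrices of rank at most $r$, where $2\le r<m\le n$. The CRFDR method of Olikier and Absil avoids large singular value decompositions (SVDs), but its sufficient-descent constant is of order $1/m$. To measure this loss, approximate stationarity is given an accuracy $\varepsilon$ and a strength $\kappa\in(0,1]$ that corresponds to that constant. Algorithms query points of rank at most $b\ge r$. They receive the function value, products of the gradient with blocks of $b$ vectors, and its $b$ largest rows, columns, and entries. Let $T=LD/\varepsilon^2$, where $D$ bounds the initial optimality gap. If $T\gtrsim\max\{b,1/\kappa\}$ and $n\gtrsim T^2\ln n$, then the deterministic query complexity is $\Theta((1+\kappa m/b)T)$. If merely $n\gtrsim b\ln n$, then no deterministic algorithm that always uses $O(T)$ queries has strength beyond $O(b/m)$. In this model, the constant of CRFDR can thus be improved by a factor of order $b$ and no more. For $\kappa\le1/4$, randomization replaces $m/b$ with a logarithm.

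## 1. Introduction

Let $r<m\le n$ be positive integers, and consider the problem

$$
\min_{X\in\mathbb R^{m\times n}_{\le r}}f(X),\qquad \mathbb R^{m\times n}_{\le r}:=\{X\in\mathbb R^{m\times n}\mid\operatorname{rank}X\le r\},\tag{1.1}
$$

where $\nabla f$ is $L$-Lipschitz continuous on $\mathbb R^{m\times n}$. Three facts motivate this work. (i) At a point of rank less than $r$, Bouligand stationarity (B-stationarity) requires the whole gradient to vanish. (ii) The usual measure $s$ of B-stationarity can tend to zero along a sequence whose limit is not B-stationary [8]. (iii) The methods of [8, 10, 12, 13] avoid such limits, but may need large singular value or eigenvalue decompositions.

Olikier and Absil [11] removed these decompositions. At rank-deficient points, their method CRFDR moves along a largest row, column, or entry of $-\nabla f$. Its direction $G$ satisfies $\langle G,-\nabla f(X)\rangle\ge\kappa_1s(X)^2$ with $\kappa_1=1/m$ for the best of these three choices. By comparison, RFDR [10] has $\kappa_1=1/2$. Since consecutive gradients are close, one may hope to recover a constant $\kappa_1$ on average, for instance by warm-starting a few power iterations.

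This paper shows that no deterministic strategy based on block products and these sparse directions can do so in the worst case. Section 3 defines $(\varepsilon,\kappa)$-B-stationary points, where $\kappa$ plays the part of $\kappa_1$, and an oracle of width $b\ge r$ that supplies everything CRFDR uses. Let $D$ bound the initial optimality gap and let $T:=LD/\varepsilon^2\ge1$. The upper bounds of Section 4 are the following.

| Method | Strength $\kappa$ | Queries |
|---|---|---|
| CRFDR map, largest row | $1/(4m)$ | $O(T)$ |
| RFDR map | $1/8$ | $O(mT/b)$ |
| Algorithm 4.1, deterministic | any $\kappa\le1$ | $O((1+\kappa m/b)T)$ |
| Algorithm 4.1, randomized | any $\kappa\le1/4$ | $O((1+\kappa\ln(mT))T)$ |

The main result, Theorem 6.2, is that every deterministic algorithm needs $\Omega(\kappa mT/b)$ queries. It assumes $r\ge2$, $\kappa m\gtrsim b$, $T\gtrsim\max\{b,1/\kappa\}$, and $n\gtrsim\kappa T\ln n$, which allows square matrices. For constant $\kappa$, this is the cost of reading the entire gradient at each of $T$ iterations. If $n\gtrsim T^2\ln n$, the third row of the table is optimal for every $\kappa\gtrsim1/T$, provided that $r\geq 2$ and $T\gtrsim b$ (Theorem 6.5).

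The hard function is built as follows. A smoothed nuclear norm ensures that, until the end of a long chain is reached, $s$ can be small only near rank-deficient matrices. Each link of the chain is entered along a new rank-one direction, which is hidden from $\Omega(m/b)$ queries. A linear term that no low-rank matrix can cancel occupies the largest rows, columns, and entries of the gradient, so that the sparse directions reveal nothing.

Chain functions and resisting oracles are standard; see Carmon, Duchi, Hinder, and Sidford [4], who prove an $\Omega(T)$ bound for unconstrained problems. Hiding directions from queries of bounded norm comes from [4, 17], and smooth indicators of progress appear in [1]. It is well known that a rank-one term orthogonal to all queried vectors is invisible; see, e.g., [6]. Matrix–vector lower bounds for one fixed matrix are proved in [2, 16, 18]. Such bounds only give a cost that is *added* to $T$, and for $r=1$ and $\kappa\le1/16$ an additive cost indeed suffices (Section 6.3).

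The closest work known to me is that of Peng, Tang, and Jia [14]. They use a resisting oracle to prove deterministic lower bounds for unconstrained problems accessed through values and directional derivatives. Here, in contrast, one query gives the whole Riemannian gradient as well as nonlinear information about $\nabla f$, and the dimension factor is caused by the singular points of the variety. I know of no earlier bound of this kind for (1.1).

Section 2 fixes the notation and Section 3 the model. Section 4 gives the upper bounds. The hard functions are constructed in Section 5 and used in Section 6. Section 7 concludes.

## 2. Preliminaries

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $e_i$ is the $i$th coordinate vector. Constants hidden in $O$, $\Omega$, $\Theta$, and $\gtrsim$ are absolute.

### 2.1. Geometry of the variety

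The following facts can be found in [11, §2] and [15]. Let $X$ be feasible and $S:=\nabla f(X)$. The number $s(X)$ is the norm of a projection of $-S$ onto the tangent cone at $X$, and $X$ is *B-stationary* if $s(X)=0$.

Suppose that $X$ has rank $r$, with compact SVD $U\Sigma V^\top$. Define $S^\perp:=(I-UU^\top)S(I-VV^\top)$, and let $\hat X$ be obtained by setting the $r$th singular value of $X$ to zero. Then $s(X)=\|S-S^\perp\|$, the matrix $\hat X-X$ is tangent, and

$$
\max\{\|U^\top S\|,\|SV\|\}\le s(X)\le\sqrt2\max\{\|U^\top S\|,\|SV\|\}.\tag{2.1}
$$

The *RFD direction* $G$ is one of $-UU^\top S$ and $-SVV^\top$ of largest norm. The line $X+\mathbb RG$ is feasible, and $\langle G,-S\rangle=\|G\|^2\ge s(X)^2/2$.

If $\operatorname{rank}X<r$, define $S^\perp:=S$ and $\hat X:=X$. Every rank-one matrix is then tangent, so $s(X)\ge\|S\|_2$.

For every $Y$,

$$
|f(Y)-f(X)-\langle S,Y-X\rangle|\le\tfrac L2\|Y-X\|^2.\tag{2.2}
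$$

In particular,

$$
\langle G,-S\rangle=\|G\|^2\quad\Longrightarrow\quad f(X+G/L)\le f(X)-\|G\|^2/(2L).\tag{2.3}
$$

### 2.2. Two facts about unit vectors

If $a$ is uniform on the unit sphere of a $d$-dimensional subspace, $x\ne0$ is fixed, and $t>0$, then [3, Lemma 2.2]

$$
\Pr(|a^\top x|>t\|x\|)\le2e^{-dt^2/2}.\tag{2.4}
$$

**Proposition 2.1.** *Every subspace of $\mathbb R^n$ of dimension $d\ge1$ contains a unit vector whose entries are at most $1/\sqrt d$ in absolute value.*

*Proof.* An extreme point of the intersection of the subspace with $[-1,1]^n$ has at least $d$ entries equal to $\pm1$. Normalize it. ∎

## 3. Approximate B-stationarity and the small-scale oracle

A bound on $s$ alone certifies little, and can be obtained at a dimension-free cost. Indeed, one can take RFD steps and, whenever the rank drops, restore rank $r$ by a perturbation that raises $f$ by at most $\varepsilon^2/(8L)$. By (2.3), this reaches $s(X)\le\varepsilon$ in $O(T)$ steps. Definition 3.1 therefore adds a condition of the type used in [5] and [8, Theorem 3.16].

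**Definition 3.1.** Given $\varepsilon>0$ and $\kappa\in(0,1]$, a feasible $X$ is *$(\varepsilon,\kappa)$-B-stationary* if

- (a) $\operatorname{rank}X<r$ or $s(X)\le\varepsilon$, and
- (b) $\sqrt\kappa\,\|\nabla f(X)\|_2\le\varepsilon+L\sigma_r(X)$.

For fixed $\kappa$, every limit of such points as $\varepsilon\to0$ is B-stationary. If the limit has rank $r$, this follows from (a) and the continuity of $s$ there. Otherwise, (b) forces the gradient to vanish.

Proposition 3.2 shows that lower bounds for this notion also apply to the usual residual of projected gradient descent (PGD).

**Proposition 3.2.** *Let $X$ be feasible, $\alpha\in(0,1/L]$, and $Y$ be a projection of $X-\alpha\nabla f(X)$ onto $\mathbb R^{m\times n}_{\le r}$. If $\|X-Y\|/\alpha\le\varepsilon/3$, then $X$ is $(\varepsilon,\alpha^2L^2)$-B-stationary.*

*Proof.* Write $\alpha S=(X-Y)-W$. By the Eckart–Young theorem, $\|W\|_2\le\sigma_r(Y)\le\sigma_r(X)+\alpha\varepsilon/3$. Hence $\alpha\|S\|_2\le\sigma_r(X)+2\alpha\varepsilon/3$, which gives (b).

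Let $\operatorname{rank}X=r$. If $W\ne0$, then $Y$ has rank $r$, and an orthonormal basis $U'$ of its range satisfies $U'^\top W=0$. Thus

$$
\|U^\top W\|\le\sigma_r(Y)\|(I-U'U'^\top)U\|=\sigma_r(Y)\|(I-UU^\top)U'\|\le\|(I-UU^\top)Y\|\le\|X-Y\|.
$$

So $\|U^\top S\|\le2\varepsilon/3$, which also holds if $W=0$. Likewise $\|SV\|\le2\varepsilon/3$, and (a) follows from (2.1). ∎

**Definition 3.3.** Let $b\in\{r,\dots,m\}$. A query to the *small-scale oracle* is a triple $(X,P,Q)$ with $\operatorname{rank}X\le b$, $P\in\mathbb R^{m\times b}$, and $Q\in\mathbb R^{n\times b}$. The answer consists of:

1. $f(X)$, $P^\top\nabla f(X)$, and $\nabla f(X)Q$;
2. the $b$ rows, the $b$ columns, and the $b$ entries of $\nabla f(X)$ of largest norm, with their indices, ties being broken by index order.

One query yields the RFD direction at a point of rank $r$, and a projection onto each cone of [11, Table 6.1]. The whole gradient can be read with $\lceil m/b\rceil$ queries.

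An algorithm knows all parameters and receives a feasible $X_0$ such that $f(X_0)-f(X)\le D$ for all feasible $X$. Its memory and its computations between queries are unrestricted. Let $\mathsf N_{\rm det}$ be the least worst-case number of queries with which a deterministic algorithm outputs an $(\varepsilon,\kappa)$-B-stationary point. Define $\mathsf N_{\rm ran}$ similarly for randomized algorithms that succeed with probability at least $2/3$.

Replacing $f$ with $X\mapsto\mu f(X/\nu)$ multiplies $(D,L,\varepsilon)$ by $(\mu,\mu/\nu^2,\mu/\nu)$. Hence these complexities depend on $(D,L,\varepsilon)$ only through $T$, and $L$ and $\varepsilon$ may be normalized at will.

## 4. Upper bounds

### 4.1. The CRFDR and RFDR maps

Both maps take a step from $X$. If $0<\sigma_r(X)\le\Delta$, where $\Delta$ is a threshold, they also take a step from $\hat X$ and keep the better result. Their directions satisfy $\langle G,-\nabla f\rangle=\|G\|^2\ge\kappa_1s^2$, and are RFD directions at rank $r$ [11, §§3 and 6]. Proposition 4.1 identifies $\kappa$ with $\kappa_1$ up to a constant.

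**Proposition 4.1.** *Iterate the RFDR map ($\kappa_1=1/2$) or the CRFDR map with the cone of matrices having at most one nonzero row ($\kappa_1=1/m$). Use the initial step size $1/L$, an Armijo parameter at most $1/2$, and thresholds $\Delta_i\ge\sigma_r(X_i)$. Every iteration that decreases $f$ by less than $\varepsilon^2/(4L)$ starts from an $(\varepsilon,\kappa_1/4)$-B-stationary point. Such an iteration occurs among the first $\lfloor4T\rfloor+1$.*

*Proof.* By (2.3), the step size $1/L$ is always accepted. If (a) fails at $X$, the step from $X$ decreases $f$ by more than $\varepsilon^2/(4L)$.

Suppose that (a) holds and (b) fails, and let $\tau:=\varepsilon+L\sigma_r(X)$. By (2.2), $f(\hat X)\le f(X)+(\tau^2-\varepsilon^2)/(2L)$. Moreover,

$$
s(\hat X)\ge\|\nabla f(\hat X)\|_2\ge2\tau/\sqrt{\kappa_1}-L\sigma_r(X)\ge\tau/\sqrt{\kappa_1}.
$$

The step from $\hat X$ thus gains at least $\tau^2/(2L)$, for a net decrease of at least $\varepsilon^2/(2L)$. The last claim holds because the total decrease is at most $D$. ∎

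An iteration costs $O(1)$ queries for CRFDR and $O(m/b)$ for RFDR.

### 4.2. An algorithm for every strength

Algorithm 4.1 inspects $S^\perp$ only when this can lead to a large decrease in $f$. In it, $S$ is the gradient at the current point.

**Algorithm 4.1.** *Require:* $\lambda\in\{1,\frac12\}$ and $\kappa\le\lambda^2$. *Input:* $X\leftarrow X_0$.

1. While $\operatorname{rank}X=r$ and $s(X)>\varepsilon/4$, set $X\leftarrow X+G/L$, where $G$ is the RFD direction.
2. If line 5 has been executed $\lfloor8\kappa T/\lambda^2\rfloor$ times, return $X$.
3. Find unit vectors $p\in\operatorname{im}S^\perp$ and $q\in\operatorname{im}(S^\perp)^\top$ with $\eta:=p^\top S^\perp q\ge\lambda\|S^\perp\|_2$. If $S^\perp=0$, set $\eta:=0$.
4. If $\sqrt\kappa\,\eta\le\lambda(\frac34\varepsilon+L\sigma_r(X))$, return $X$.
5. Set $X\leftarrow\hat X-(\eta/L)pq^\top$ and go to line 1.

**Theorem 4.2.** *If $T\ge1$, then $\mathsf N_{\rm det}=O((1+\kappa m/b)T)$. If also $\kappa\le1/4$, then $\mathsf N_{\rm ran}=O((1+\kappa\ln(mT))T)$.*

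*Proof.* Each step in line 1 decreases $f$ by at least $\varepsilon^2/(64L)$, by (2.3).

Consider line 5, and let $\sigma:=\sigma_r(X)$. The new point is feasible, $p^\top Sq=\eta$, and $pq^\top$ is orthogonal to $\hat X-X$. By (2.2), the change in $f$ is at most

$$
\frac{\sigma\varepsilon}4+\frac{L\sigma^2}2-\frac{\eta^2}{2L}\le\frac{(L\sigma+\varepsilon/4)^2-\eta^2}{2L}\le-\frac{\lambda^2\varepsilon^2}{8\kappa L}.
$$

The last inequality holds because the failure of the test gives $\eta\ge L\sigma+\varepsilon/4+\lambda\varepsilon/(2\sqrt\kappa)$. Hence there are at most $64T$ steps in line 1, and line 5 cannot be executed more than $8\kappa T/\lambda^2$ times.

A point returned in line 4 satisfies (a). It satisfies (b) because $\|S\|_2\le\eta/\lambda+\varepsilon/4$. A point returned in line 2 would pass the test in line 4, since line 5 cannot be executed again. The output is therefore correct, and line 3 is executed at most $8\kappa T/\lambda^2$ times.

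For the first bound, take $\lambda=1$ and read the whole gradient in line 3.

For the second, take $\lambda=1/2$ and use the power method with a random start [7]. Let $w$ be a uniform unit vector of $\mathbb R^m$, $B:=S^\perp(S^\perp)^\top$, $p\propto B^jw$, and $q\propto(S^\perp)^\top p$. This costs $O(j)$ queries. With $\mu_i:=w^\top B^iw$, the ratios $\mu_{i+1}/\mu_i$ are nondecreasing, so

$$
\eta^2=\mu_{2j+1}/\mu_{2j}\ge\mu_{2j}^{1/(2j)}\ge\|S^\perp\|_2^2\,|w_1|^{1/j},
$$

where $w_1$ is the component of $w$ along a leading eigenvector of $B$. Since $\Pr(|w_1|<4^{-j})\le4^{-j}\sqrt m$, some $j=O(\ln(mT))$ makes all executions of line 3 succeed with probability at least $2/3$. ∎

## 5. The hard functions

### 5.1. A regularizer that favors rank deficiency

Given a matrix $J$ with $\|J\|_2\le1$, define

$$
\rho(X):=4\varepsilon\sum_{i=1}^m\Big(\sqrt{\sigma_i(X)^2+16\varepsilon^2}-4\varepsilon\Big)+\varepsilon\langle J,X\rangle.
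$$

This function is $C^\infty$, as it is $4\varepsilon\operatorname{tr}(XX^\top+16\varepsilon^2I)^{1/2}$ plus an affine function. By [9], it is convex and, for a compact SVD $X=U\Sigma V^\top$,

$$
\nabla\rho(X)=U\phi(\Sigma)V^\top+\varepsilon J,\qquad\phi(\sigma):=\frac{4\varepsilon\sigma}{\sqrt{\sigma^2+16\varepsilon^2}}.\tag{5.1}
$$

**Proposition 5.1.** *The gradient of $\rho$ is $1$-Lipschitz, $\|\nabla\rho\|_2\le5\varepsilon$, and $\rho\ge-\varepsilon^2\operatorname{rank}J$.*

*Proof.* The function $\phi$ is odd, $1$-Lipschitz, and bounded by $4\varepsilon$. For symmetric matrices $A$ and $B$ with orthonormal eigenpairs $(\alpha_i,p_i)$ and $(\beta_j,q_j)$,

$$
\|\phi(A)-\phi(B)\|^2=\sum_{i,j}(\phi(\alpha_i)-\phi(\beta_j))^2(p_i^\top q_j)^2\le\|A-B\|^2.
$$

Applying this to matrices of the form $\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$ proves the first claim. The second follows from (5.1). For the third, von Neumann's inequality gives $\langle J,X\rangle\ge-\sum_{i\le\operatorname{rank}J}\sigma_i(X)$, and the Cauchy–Schwarz inequality gives $4\varepsilon\sqrt{\sigma^2+16\varepsilon^2}\ge\varepsilon\sigma+15\varepsilon^2$. ∎

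Lemma 5.2 says that a large gradient of rank at most $r$ cannot balance $\nabla\rho$ in all $r$ singular directions at once.

**Lemma 5.2.** *Let $f=\Phi+\rho$ and $L\ge1$. Let $X$ be $(\varepsilon,\kappa)$-B-stationary, and suppose that $Z:=\nabla\Phi(X)$ has rank at most $r$. Then $\|Z\|_2<50L\varepsilon/\sqrt\kappa$. If $\sigma_r(X)\ge4\varepsilon$, then $\|Z\|_2<50\varepsilon$.*

*Proof.* If $\sigma_r(X)<4\varepsilon$, then (b) gives $\|Z\|_2\le5\varepsilon+5L\varepsilon/\sqrt\kappa$, which proves the claim.

Let $\sigma_r(X)\ge4\varepsilon$, and suppose that $\zeta:=\|Z\|_2\ge50\varepsilon$. By (a), (2.1), and Proposition 5.1, both $\|U^\top Z\|_2$ and $\|ZV\|_2$ are at most $6\varepsilon$. Write $Z=\zeta pq^\top+Z'$, where $(\zeta,p,q)$ is a leading singular triple and $\operatorname{rank}Z'\le r-1$. Then $\|U^\top p\|$ and $\|V^\top q\|$ are at most $6\varepsilon/\zeta$.

Choose a unit $y\in\mathbb R^r$ with $Z'Vy=0$. Since $\phi(\sigma_r(X))\ge2\sqrt2\,\varepsilon$,

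$$
s(X)\ge\|U^\top\nabla f(X)Vy\|\ge2\sqrt2\,\varepsilon-\varepsilon-36\varepsilon^2/\zeta>\varepsilon.
$$

This contradicts (a). ∎

### 5.2. A chain whose gradient has rank at most two

Fix $C^\infty$ functions $\omega,\psi:\mathbb R\to[0,1]$ and $\gamma:\mathbb R\to\mathbb R$ such that:

- $\omega=1$ on $[-2,2]$ and $\omega=0$ outside $(-3,3)$;
- $\psi=0$ on $(-\infty,4]$ and $\psi=1$ on $[5,\infty)$;
- $\gamma(0)=0$, $-1\le\gamma'\le0$, $\gamma'=0$ on $[-1,1]\cup[6,\infty)$, and $\gamma'=-1$ on $(-\infty,-2]\cup[2,5]$.

Let $\mathcal A\subseteq\mathbb R^n$ be spanned by the first $\lfloor n/2\rfloor$ coordinate vectors. Given $X$, let $x$ be the projection of its first row onto $\mathcal A$.

A *chain of length $K\ge1$* consists of orthonormal vectors $a_1,\dots,a_K\in\mathcal A$, unit vectors $u_1,\dots,u_K\in\mathbb R^m$ with first entry zero, and unit vectors $v_1,\dots,v_K\in\mathcal A^\perp$. Put $t_j:=a_j^\top x$ and $z_j:=u_j^\top Xv_j$. For $0\le k\le K$, define

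$$
\begin{aligned}
H_j(X)&:=\omega(t_j)\big(\sin z_j-t_j(1-\cos z_j)\big)\prod_{i<j}\psi(t_i),\\
F_k(X)&:=\sum_{j=1}^k\big(\Lambda\gamma(t_j)+H_j(X)\big),\\
\Phi_k(X)&:=\omega(\|x\|/R)\,F_k(X)+\|x\|^2/1000,
\end{aligned}
$$

where $R:=C_1\sqrt K$. Note that $\Phi_k(0)=0$ and that $\Phi_k$ involves only the first $k$ links. The drift $\gamma$ is flat for $|t_j|\le1$, and the term $H_j$ allows this plateau to be crossed only after a move along $u_jv_j^\top$.

**Lemma 5.3.** *There are absolute constants $\Lambda,C_1,\ell\ge1$ such that the following hold for every chain and every $k\le K$.*

1. *$\Phi_k\ge-\ell K$, and $\nabla(\Phi_k+\rho)$ is $\ell$-Lipschitz.*
2. *At every $X$, $\nabla\Phi_k(X)=e_1g^\top+\xi u_jv_j^\top$ for some $g\in\mathcal A$, $|\xi|\le4$, and $j\le k$. The second term is absent if $k=0$.*
3. *If $\|x\|>2R$ or $t_K<5$, then $\|\nabla\Phi_K(X)\|_2\ge1/100$.*

*Proof.* The support of $H_j$ lies in the closed set where $|t_j|\le3$ and $t_i\ge4$ for all $i<j$. These sets are pairwise disjoint, so at most one $H_j$ is nonzero near any given point. As $|\cos z_j-t_j\sin z_j|\le4$ on the support of $H_j$, statement 2 follows.

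Next, $\Psi(t):=\prod_{i<j}\psi(t_i)$ has first and second derivatives bounded independently of $j$. Let $M:=\sup|\psi''|$ and $\psi_i:=\psi(t_i)$. Since $1-\psi\ge0$, Taylor's formula gives $\psi'^2\le2M(1-\psi)$. Hence

$$
\|\nabla\Psi\|^2\le2M\sum_i(1-\psi_i)\prod_{l\ne i}\psi_l\le2M,
$$

because the sum is part of the expansion of $\prod_i(\psi_i+(1-\psi_i))=1$. In the same way, the off-diagonal entries of $\nabla^2\Psi$ have squared sum at most $8M^2$. Its diagonal entries are at most $M$ in absolute value.

The variables $t_1,\dots,t_j,z_j$ are inner products of $X$ with orthonormal matrices. Thus $\sum_{j\le k}H_j$, its gradient, and its Hessian are bounded in norm by an absolute constant $C_0$. Set $\Lambda:=C_0+1$.

Since $|\gamma(t)|\le|t|$, for $\|x\|\le3R$ and any $R\ge\sqrt K$,

$$
|F_k|\le4\Lambda\sqrt KR,\qquad\|\nabla F_k\|\le2\Lambda\sqrt K,\qquad\|\nabla^2F_k\|_2=O(1).
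$$

The cutoff $\omega(\|x\|/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Its product with $F_k$ therefore has Hessian $O(1)$ and gradient of norm at most $C_2\sqrt K$, with $C_2$ independent of $R$. Together with $\gamma\ge-6$ and Proposition 5.1, this proves statement 1. Set $C_1:=250(C_2+1)$.

For statement 3, it suffices to find a unit rank-one direction in which the derivative of $\Phi_K$ is at least $1/100$ in absolute value. If $\|x\|>2R$, the derivative along $e_1x^\top/\|x\|$ is at least $2R/500-C_2\sqrt K\ge1$.

Otherwise, the cutoff equals $1$ and has zero gradient. Let $k$ be the least index with $t_k<5$. If $|t_k|\ge2$, the derivative along $e_1a_k^\top$ is at most $-\Lambda+C_0+1/100<-1/2$. If $|t_k|<2$, only $H_k$ can be nonzero near $X$, and the derivatives along $e_1a_k^\top$ and $u_kv_k^\top$ are respectively

$$
\Lambda\gamma'(t_k)-(1-\cos z_k)+t_k/500\qquad\text{and}\qquad\cos z_k-t_k\sin z_k.
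$$

If $1-\cos z_k\ge1/50$, the first is less than $-1/100$. If not, then $|\sin z_k|<1/5$, and the second exceeds $1/2$. ∎

## 6. Lower bounds

### 6.1. The dimension-dependent bound

In this subsection, $m\ge18b$ and

$$
J:=\sum_{i=1}^{9b}e_{i+1}e_i^\top,\qquad f_k:=\Phi_k+\rho,\qquad\theta:=\varepsilon/13.
$$

Let $\operatorname{rank}X\le b$. A row or column index is called *heavy at $X$* if that row or column of $\nabla\rho(X)$ has norm greater than $\theta$. By (5.1), $\|\nabla\rho(X)\|\le7\varepsilon\sqrt b$. Hence at most $8281b$ rows and at most $8281b$ columns are heavy.

Lemma 6.1 gives conditions under which a query cannot detect link $k$ or any later link.

**Lemma 6.1.** *Let $(X,P,Q)$ be a query and $1\le k\le K$. Assume that:*

1. *all entries of $u_j$ and $v_j$, for $j\le k$, are at most $\theta$ in absolute value;*
2. *$\|x\|\ge3R$, or $|t_j|\le1$ for all $j\ge k$;*
3. *$u_k^\top X=0$, $u_k^\top P=0$, and $v_k^\top Q=0$;*
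4. *$u_k$ vanishes at the heavy row indices, and $v_k$ at the heavy column indices.*

*Then the oracle gives the same answer for $f_K$ and $f_{k-1}$.*

*Proof.* Let $S:=\nabla f_{k-1}(X)$ and $S':=\nabla f_K(X)$. If $\|x\|\ge3R$, the cutoff and its gradient vanish, so the values and gradients agree.

Otherwise, $\gamma(t_j)=\gamma'(t_j)=0$ for $j\ge k$, and $H_j$ vanishes near $X$ for $j>k$. Since $z_k=0$, it holds that $H_k(X)=0$ and $\nabla H_k(X)\in[0,1]\,u_kv_k^\top$. Therefore

$$
f_K(X)=f_{k-1}(X),\qquad S'=S+\xi'u_kv_k^\top\quad\text{with }\xi'\in[0,1].
$$

By assumption 3, the first part of the answer is the same.

A row in which $S$ and $S'$ differ is neither heavy nor the first row. A column in which they differ is neither heavy nor among the first $\lfloor n/2\rfloor$. By Lemma 5.3(2) and assumption 1, every such row or column has norm at most $\theta+4\theta+\theta<\varepsilon/2$ in both matrices. Thus $S$ and $S'$ have the same rows, columns, and entries of norm at least $\varepsilon/2$.

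It remains to show that there are at least $b$ of each. For $i\le9b$, the entry $(i+1,i)$ of $S$ is $\varepsilon+W_{i+1,i}$, where $W:=U\phi(\Sigma)V^\top$. The sum of the $|W_{i+1,i}|$ is at most the nuclear norm of $W$, which is at most $4b\varepsilon$. So at most $8b$ of them exceed $\varepsilon/2$. This leaves $b$ entries of $S$ that are at least $\varepsilon/2$, and they lie in distinct rows and columns. ∎

**Theorem 6.2.** *There is an absolute constant $C\ge1$ such that, if $r\ge2$ and*

$$
\kappa m\ge Cb,\qquad T\ge C\max\{b,1/\kappa\},\qquad n\ge C\kappa T\ln n,
$$

*then $\mathsf N_{\rm det}\ge\kappa mT/(Cb)$. This holds even for $X_0=0$ and for functions that are $C^\infty$ and bounded below on $\mathbb R^{m\times n}$.*

*Proof.* Normalize $L:=\ell$ and $\varepsilon:=\sqrt\kappa/(5000\ell)$, so that $D=T\varepsilon^2/\ell$. Define

$$
K:=\lfloor D/(2\ell)\rfloor,\qquad\nu:=\lfloor m/(4\cdot10^4\,b)\rfloor.
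$$

For $C$ large enough, the assumptions give $K=\Theta(\kappa T)$, $\nu=\Theta(m/b)$, and

$$
9b\varepsilon^2\le D/2,\quad 2/\sqrt m\le\theta,\quad\lfloor n/2\rfloor-K\ge n/4,\quad 2n^2e^{-n/(72R^2)}<1.\tag{6.1}
$$

By Proposition 5.1 and Lemma 5.3(1), $f_K$ is then admissible for every chain of length $K$.

Suppose that a deterministic algorithm always stops after fewer than $K\nu$ queries. After it stops, let it keep querying its output. The chain is built by simulating $K$ stages of $\nu$ queries each. In stage $k$, all queries are answered according to $f_{k-1}$, which is already defined. Link $k$ is then chosen as follows.

*Choice of $u_k$ and $v_k$.* Impose assumptions 3 and 4 of Lemma 6.1 for all queries of stage $k$, and require the first entry of $u_k$ to vanish. This gives at most $8283b\nu+1\le m/4$ linear conditions on each vector. As $\dim\mathcal A^\perp\ge m/2$, both solution spaces have dimension at least $m/4$. Proposition 2.1 and (6.1) provide unit solutions whose entries are at most $\theta$ in absolute value.

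*Choice of $a_k$.* Draw $a_k$ uniformly from the unit sphere of $\mathcal A\cap\{a_1,\dots,a_{k-1}\}^\perp$, a subspace of dimension at least $n/4$. At most $K\nu\le n^2$ queries have been made in stages $1,\dots,k$. For each one with $\|x\|<3R$, (2.4) bounds the probability that $|a_k^\top x|>1$ by $2e^{-n/(72R^2)}$. By (6.1), some $a_k$ satisfies $|a_k^\top x|\le1$ for all these queries. Fix such an $a_k$.

Once the chain is complete, every query of stage $k$ satisfies the four assumptions of Lemma 6.1. The simulation is therefore the actual run of the algorithm on $f_K$, and the output is one of the queried points.

Every queried point has $\|x\|\ge3R$ or $|t_K|\le1$. By Lemma 5.3, $\nabla\Phi_K$ has rank at most $2\le r$ there, and spectral norm at least $1/100=50L\varepsilon/\sqrt\kappa$. By Lemma 5.2, the output is not $(\varepsilon,\kappa)$-B-stationary. Hence $\mathsf N_{\rm det}\ge K\nu=\Omega(\kappa mT/b)$. ∎

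Corollary 6.3 limits what can be achieved at the cost of CRFDR.

**Corollary 6.3.** *Let $r\ge2$, $n\ge C^2b\ln n$, and $A\ge1$, with $C$ as in Theorem 6.2. If $\mathsf N_{\rm det}\le AT$ for all $T\ge1$, then $\kappa\le CAb/m$.*

*Proof.* If $\kappa m<Cb$, there is nothing to prove. Otherwise, apply Theorem 6.2 with $T=C\max\{b,1/\kappa\}$. ∎

Theorem 6.2 also applies to the PGD residual, by Proposition 3.2. Under its assumptions with $\kappa=1/4$, bringing the residual with step size $1/(2L)$ below $\varepsilon/3$ takes $\Omega(mT/b)$ deterministic queries. PGD attains this bound by reading the entire gradient at each of its $O(T)$ iterations.

### 6.2. Matching bounds

Small values of $\kappa$ are handled by a reduction to [4, Theorem 2]. For $T'$ larger than an absolute constant and $d\gtrsim T'^2\ln T'$, that theorem states the following. For every randomized algorithm and $\epsilon>0$, there is $h:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $h(0)-\inf h\le T'\epsilon^2$ such that, with probability at least $1/2$, none of the first $\Omega(T')$ queried points has $\|\nabla h\|\le\epsilon$.

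**Proposition 6.4.** *There is an absolute constant $C$ such that $\mathsf N_{\rm ran}\ge T/C$ for every $\kappa$ whenever $T\ge Cr$ and $n\ge r+CT^2\ln T$.*

*Proof.* Normalize $L:=2$ and $\varepsilon:=1$, so that $D=T/2$. Let $J:=0$, $M:=104/\sqrt\kappa$, and $X_0:=\operatorname{diag}(MI_r,0)$. Let $B$ be the leading $r$-by-$r$ block of $X$, and let $y$ consist of the last $n-r$ entries of its first row. Given $h$ with $1$-Lipschitz gradient and $h(0)-\inf h\le D/2$, define

$$
\Phi(X):=\tfrac12\|B-MI_r\|^2+h(y),\qquad f:=\Phi+\rho.
$$

Convexity gives $\rho(X)\ge\rho(X_0)-4\sqrt r\,\|B-MI_r\|$. Hence $f(X_0)-f(X)\le8r+D/2\le D$, and $f$ is admissible.

Only the first $r$ rows of $\nabla\Phi$ can be nonzero, so Lemma 5.2 applies at every $(1,\kappa)$-B-stationary $X$. If $\sigma_r(X)<4$, then $\sigma_r(B)<4$ and $\|\nabla\Phi(X)\|_2>M-4\ge100/\sqrt\kappa$, contradicting that lemma. Thus $\sigma_r(X)\ge4$, and the lemma gives $\|\nabla h(y)\|<50$.

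Each query can be simulated by one evaluation of $h$ and $\nabla h$. The cited theorem with $\epsilon=50$ completes the proof. ∎

**Theorem 6.5.** *There is an absolute constant $C$ such that, if $r\ge2$, $T\ge C\max\{b,1/\kappa\}$, and $n\ge CT^2\ln n$, then*

$$
\mathsf N_{\rm det}=\Theta\!\left(\Big(1+\frac{\kappa m}{b}\Big)\frac{LD}{\varepsilon^2}\right).
$$

*If also $\kappa\le1/4$, then $\mathsf N_{\rm ran}$ is $\Omega(T)$ and $O((1+\kappa\ln n)T)$.*

*Proof.* The upper bounds come from Theorem 4.2, since $mT\le n^2$. Proposition 6.4 gives $\mathsf N_{\rm det}\ge\mathsf N_{\rm ran}=\Omega(T)$. This settles the case where $\kappa m/b$ is below the constant of Theorem 6.2, and that theorem settles the other case. ∎

### 6.3. On the assumptions

*The assumption $r\ge2$ is needed.* Let $r=1$, $\kappa\le1/16$, and $\eta:=\|\nabla f(0)\|_2$. Reading $\nabla f(0)$ yields a feasible $Y$ with $f(Y)\le f(0)-\eta^2/(2L)$. A feasible $X$ violating (b) satisfies $4L\|X\|<\eta+L\|X\|$. Hence $\|X\|<\eta/(3L)$, and (2.2) gives $f(X)>f(0)-7\eta^2/(18L)>f(Y)$. RFD started from the better of $X_0$ and $Y$ therefore never violates (b), and $\mathsf N_{\rm det}=O(T+m/b)$.

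*Higher derivatives do not help.* Theorem 6.2 remains true if the oracle also returns all derivatives at $X$ of the restriction of $f$ to the affine space

$$
X+P\,\mathbb R^{b\times n}+\mathbb R^{m\times b}Q^\top.
$$

Indeed, in Lemma 6.1, $z_k$ and hence $H_k$ vanish on this space, and the other terms of $f_K-f_{k-1}$ vanish to infinite order at $X$. For $b\ge2r$, this covers Hessian–vector products of the factorized function $(A,B)\mapsto f(AB^\top)$, on which second-order methods such as that of [8] can be based.

*The bounds count queries, not arithmetic operations.* Any use of the gradient outside Definition 3.3 is charged the cost of obtaining it from that oracle. In particular, the results cover the three cones exhibited in [11], but not every cone allowed by [11, Definition 6.3]. The absolute constants are large and have not been optimized.

## 7. Conclusion

In the small-scale oracle model, and under the assumptions of Theorem 6.5, strength $\kappa$ costs a deterministic algorithm $\Theta(1+\kappa m/b)$ queries per unit of $LD/\varepsilon^2$. RFDR lies at the expensive end of this trade-off and CRFDR at the cheap end. Under the weaker assumptions of Corollary 6.3, the constant $1/m$ of CRFDR can be raised to order $b/m$ at the same order of query cost, and no further. Randomization removes the obstruction up to a logarithm.

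Two questions remain open: whether that logarithm is necessary, and whether the lower bound extends to every cone onto which one can project in $O(mn)$ operations.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[2] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[3] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[5] W. Ha, H. Liu, and R. F. Barber, *An equivalence between critical points for rank constraints versus low-rank factorizations*, SIAM J. Optim., 30 (2020).

[6] D. Halikias and A. Townsend, *Structured matrix recovery from matrix-vector products*, arXiv:2212.09841, 2022.

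[7] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992).

[8] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, Math. Program., 199 (2023).

[9] A. S. Lewis, *The convex analysis of unitarily invariant matrix functions*, J. Convex Anal., 2 (1995).

[10] G. Olikier and P.-A. Absil, *An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration*, SIAM J. Matrix Anal. Appl., 44 (2023).

[11] G. Olikier and P.-A. Absil, *Computing Bouligand stationary points efficiently in low-rank optimization*, arXiv:2409.12298, 2024.

[12] G. Olikier, K. A. Gallivan, and P.-A. Absil, *Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points*, arXiv:2201.03962, version of March 2026.

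[13] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530, 2024.

[14] Y. Peng, Z. Tang, and W. Jia, *Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace*, arXiv:2610.27550, 2026.

[15] R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim., 25 (2015).

[16] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, arXiv:1804.01221, 2018.

[17] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, arXiv:1709.03594, 2017.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
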